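# Beyond Time Sharing with Pooled Inter-session Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pairwise inter-session network coding superposes small codes, each carrying one packet from each of two unicast sessions. We ask what fraction of the capacity region this guarantees on a directed acyclic network with $N$ sessions. The answer is exactly $1/N$, the guarantee of time sharing, and it stays the same for superpositions of codes that carry any bounded number of packets. The guarantee improves when the flows of each session are pooled before they share links, and interference is cancelled by routed side information. For two sessions, a linear program of linear size achieves $5/9$ of every rate pair allowed by the generalized network sharing outer bound. This approximates the two-unicast capacity region within a factor of $9/5$. For $N$ sessions, pooling achieves a fraction $\Omega(\sqrt{\log N/\log\log N}/N)$ of the outer bound, which yields a polynomial-time $o(N)$-approximation of the maximum concurrent rate. Against the same outer bound, the scheme cannot guarantee more than $(\sqrt5-1)/2$ for two sessions, or more than $O(\sqrt{\log N}/N)$ for $N$ sessions.**

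***Index Terms*—Inter-session network coding, multiple unicast, capacity region, approximation, generalized network sharing bound, rate control.**

## I. Introduction and Related Work

A rate control algorithm optimizes over a region of rates that the network knows how to deliver. For one multicast session, network coding makes the entire capacity region available [1], [2]. For multiple unicast sessions, the capacity region is unknown. Even with two sessions, linear codes are insufficient and exact solvability is as hard as in the general problem [3]. Algorithms therefore work with inner bounds, and their value depends on how much of the capacity region those bounds retain.

One such inner bound is the *pairwise inter-session network coding* (PINC) region of Khreishah, Wang, and Shroff [4]. Wang and Shroff [5] determined when two sessions can send one packet each. The PINC region packs the resulting configurations, including the butterfly and the grail, together with ordinary paths. The simulations in [4] compare it with routing and with the butterfly-based method of [6].

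We compare it with capacity instead. *What fraction of the capacity region does PINC guarantee?* The baseline for $N$ sessions is $1/N$, obtained by giving the network to each session in turn. Routing can be that far from capacity [7], and we show that PINC can be too.

The loss comes from the order of two operations. In [4], sharing takes place inside each configuration, and the loads of the configurations are then added. Suppose that each of many paths of one session crosses each of many paths of another. A pair of paths can share only one crossing, whereas the two total flows can share all of them. This suggests adding the paths of each session first and sharing afterwards. We call this *pooling*.

Our main contributions, all for directed acyclic networks, are the following.

1) The worst-case guarantee of PINC is exactly $1/N$. The same holds for the superposition of all codes, linear or not, that carry at most a fixed number of packets.
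2) For two sessions, pooling achieves $5/9$ of the generalized network sharing (GNS) outer bound, in every direction of the rate region. Thus a linear program and the GNS bound each approximate the capacity region within $9/5$.
3) For $N$ sessions, pooling improves the time-sharing guarantee by a factor $\Omega(\sqrt{\log N/\log\log N})$. The maximum concurrent rate can be approximated to this order in polynomial time.
4) The analysis is close to the limits of the scheme. For two sessions, its guarantee lies between $5/9$ and $(\sqrt5-1)/2$. For $N$ sessions, its guarantee against the GNS bound is determined up to a factor $O(\sqrt{\log\log N})$.

To our knowledge, the best previous approximation factor depending only on $N$ was $N$, even for $N=2$. Erez and Feder [8] and Huang and Ramamoorthy [9] gave two-session schemes that improve on routing in many networks, without a better worst-case factor. Shanmugam, Asteris, and Dimakis [10] came within $O(\log^2N)$ of the GNS bound, but their codes require correlated sources. For the special case of index coding, Blasiak, Kleinberg, and Lubetzky [11] obtained a sublinear approximation through Ramsey theory, an idea we also use. For comparison, the factor $N$ cannot be improved for directed multicut with a fixed number $N$ of pairs, assuming the Unique Games Conjecture [12].

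The coding operations in a pool are standard. Generic linear mixing comes from [2], and mixing selected groups of sessions appears in [13]. What is new is the proof that a failure of this scheme forces a small GNS cut. Our two-session cuts are related to those of Bérczi, Chandrasekaran, Király, and Madan [14] for linear 3-cut. The $N$-session proof uses a flow-cut bound of Chekuri, Kamath, Kannan, and Viswanath [15].

Section II gives the model and the limitation of superposition. Section III defines pooling. Sections IV and V state the guarantees, Section VI treats computation, and Section VII gives the limits of the scheme. Section VIII concludes. The longer proofs are in the appendices.

## II. Settings and Preliminaries

### A. System Settings

The network is a directed acyclic graph $G=(V,E)$ with finite link capacities $C_e\ge0$. Session $i\in\{1,\ldots,N\}$ sends an independent message from $s_i$ to $t_i$. We assume that the terminals are distinct, that sources have no incoming links, and that sinks have no outgoing links. Pendant links of large capacity arrange this without changing the capacity region.

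Let $\mathcal C$ be the Shannon capacity region, allowing arbitrary codes and vanishing error. For $F\subseteq E$, write $C(F)=\sum_{e\in F}C_e$. For $U\subseteq V$, let $\partial U$ be the set of links leaving $U$.

### B. Preliminary Results

A set $F\subseteq E$ is a *GNS cut* for a sequence of distinct sessions $(i_1,\ldots,i_m)$ if it meets every path from $s_{i_a}$ to $t_{i_b}$ whenever $a\le b$. Let $\mathcal O$ be the set of vectors $R\ge0$ such that

$$R_{i_1}+\cdots+R_{i_m}\le C(F)\tag{1}$$

for every such sequence and cut.

*Theorem 1 (Kamath, Anantharam, Tse, and Wang [3, Theorem 2]):* $\mathcal C\subseteq\mathcal O$.

The case $m=1$ of (1) says that each session alone can route its rate. Hence time sharing achieves $\mathcal O/N$.

### C. Superposition of Bounded Codes

A *$k$-packet configuration* consists of a nonnegative integer number $H_e$ of copies of each link $e$, together with a code that sends one packet on each copy. The code delivers $k_i$ packets for session $i$, where $\sum_i k_i\le k$. Operating it at rate $x$ consumes $xH_e$ on link $e$ and gives session $i$ the rate $xk_i$.

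Let $\mathcal S_k$ be the region obtained by superposing such configurations within the capacities. Paths and the pairwise configurations of [4] are 2-packet configurations. The PINC region therefore contains the routing region and is contained in $\mathcal S_2$.

*Theorem 2:* For all $N\ge2$, $k\ge1$, and $\epsilon>0$, there is an acyclic $N$-session network in which $(1,\ldots,1)\in\mathcal C$, while every $R\in\mathcal S_k$ satisfies $\sum_iR_i\le1+\epsilon$.

The proof is in Appendix A. It follows that the largest fraction of $\mathcal C$ guaranteed by PINC, or by $\mathcal S_k$ for fixed $k$, is $1/N$.

## III. Problem Formulation

A *pool* on a set $S$ of sessions consists of

- a rate $y_i\ge0$ and a *main flow* $f_i$ of value $y_i$ from $s_i$ to $t_i$, for each $i\in S$;
- a *side flow* $g_{ij}$ of value $\min(y_i,y_j)$ from $s_i$ to $t_j$, for all distinct $i,j\in S$.

Its load on link $e$ is

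$$\max_{i\in S}f_i(e)+\sum_{i,j\in S:\,i\ne j}g_{ij}(e).\tag{2}$$

A pool on one session is routing. Let $\mathcal P_r$ be the set of $R\ge0$ for which finitely many pools, each on at most $r$ sessions, have total load at most $C$ and total rates at least $R$.

*Proposition 1:* $\mathcal P_r\subseteq\mathcal C$, and linear codes suffice.

*Proof:* First take a pool with integral flows. Replace each link $e$ by $\max_i f_i(e)$ unit links. Source $s_i$ sends a vector $X_i$ of $y_i$ symbols, all nodes code linearly, and sink $t_j$ forms a vector $\sum_iT_{ij}X_i$ of $y_j$ symbols.

Each $\det T_{jj}$ is a nonzero polynomial in the coding coefficients, because routing along $f_j$ makes $T_{jj}$ the identity. Over a large enough field, one choice of coefficients makes all these determinants nonzero.

For $i\ne j$, the matrix $T_{ij}$ has rank at most $\min(y_i,y_j)$. Source $s_i$ can therefore describe $T_{ij}X_i$ with that many symbols and route them along $g_{ij}$. Sink $t_j$ subtracts these terms and inverts $T_{jj}$.

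For real flows, decompose them into paths, multiply by a block length $n$, and round the path weights down. This loses $O(1)$ symbols per block. Different pools use separate shares of each link. ■

Two pools on the same set can be added if their rates $y_i$ are in the same order. The minima then add, and the load is at most the sum of the two loads. Thus one pool per ordered tuple of at most $r$ sessions suffices. With the order fixed, all constraints are linear after introducing a variable for each maximum in (2). Consequently, $\mathcal P_r$ is a polytope described by $O(r^2N^r|E|)$ variables and constraints.

For concave nondecreasing utilities $U_i$, the rate control problem becomes the convex program

$$\max_{R\in\mathcal P_r}\sum_iU_i(R_i).\tag{3}$$

If $\gamma\mathcal O\subseteq\mathcal P_r$, its value is at least $\sum_iU_i(\gamma R_i)$ for every $R\in\mathcal C$.

Pools charge side flows separately and decode only at sinks, so $\mathcal P_2$ need not contain the PINC region. The two schemes can be superposed, and the guarantees below then continue to hold.

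## IV. The Guarantee for Two Sessions

*Theorem 3:* In every acyclic network with two sessions,

$$\tfrac59\,\mathcal O\subseteq\mathcal P_2\subseteq\mathcal C\subseteq\mathcal O.$$

The proof is in Appendices B–D. It views the dual link prices as lengths. If pooling gains little over time sharing, the side paths must be long. Long side paths allow a cut for one session to be combined with only part of a cut for the other. The resulting GNS cut saves enough capacity to give the theorem.

*Corollary 1:* In every acyclic network with $N\ge2$ sessions, $\frac{10}{9N}\mathcal O\subseteq\mathcal P_2$.

*Proof:* Given $R\in\mathcal O$, apply Theorem 3 to each pair of sessions and average over all pairs. Each session belongs to a fraction $2/N$ of the pairs. ■

## V. The Guarantee for Many Sessions

Larger pools improve on time sharing by an unbounded factor. Define

$$m=\left\lfloor\frac{\log_5N}{6}\right\rfloor,\qquad \nu=\lceil\log_2(m+1)\rceil,\qquad r=\left\lfloor\sqrt{\frac{m}{2\nu}}\right\rfloor.\tag{4}$$

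Thus $r=\Theta(\sqrt{\log N/\log\log N})$.

*Theorem 4:* Suppose $N$ is large enough that $m\ge1$ and $r\ge1$. In every acyclic network with $N$ sessions,

$$\frac{r}{4N}\,\mathcal O\subseteq\mathcal P_r.$$

The proof is in Appendices E and F. Ramsey's theorem supplies either a group of sessions with short side paths, which makes a profitable pool, or an ordered group with long side paths, which gives small cuts. The result is asymptotic: with these constants, it improves on Corollary 1 only for extremely large $N$.

## VI. Complexity

Assume that the capacities are rational. For two sessions, Theorem 3 and linear programming give a polynomial-time $9/5$-approximation of every nonnegatively weighted sum capacity.

When $r$ grows, the description of $\mathcal P_r$ is no longer polynomial. However, the proof of Theorem 4 finds useful pools efficiently.

*Corollary 2:* Given an acyclic network and a positive rational demand vector $D$, let $\rho^*=\max\{\rho:\rho D\in\mathcal C\}$. For $N$ as in Theorem 4, one can compute in polynomial time a number $\rho$ with

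$$\frac{r}{16N}\rho^*\le\rho\le\rho^*.$$

The proof is at the end of Appendix F.

## VII. Limits of Pooling

*Theorem 5:*

1) For every $n$, there is an acyclic two-session network in which $(n,n)\in\mathcal C$, while every $R\in\mathcal P_2$ satisfies $R_1+R_2\le(\sqrt5-1)n+O(1)$.
2) For every $N\ge2$, there is an acyclic $N$-session network in which $(1,\ldots,1)\in\mathcal O$, while every $R\in\mathcal P_N$ satisfies $\sum_iR_i\le5\lceil\sqrt{2\log_2N+1}\,\rceil$.

The proof is in Appendix G. Both statements concern pooling alone. The second compares it with the GNS bound, and does not exclude a better guarantee against $\mathcal C$.

## VIII. Conclusion

On acyclic networks, superposing codes with a bounded number of packets gives no better worst-case guarantee than time sharing. Pooling gives a strictly better guarantee for every $N\ge2$, and the improvement grows without bound in $N$. The exact two-session constant of pooling remains open within $[5/9,(\sqrt5-1)/2]$. So does the exact worst-case gap between the GNS bound and capacity.

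## Appendix A: Proof of Theorem 2

Fix $n>k$. Consider the grid $\{0,\ldots,n\}^N$, in which an arc of *direction $i$* increases coordinate $i$ by one. Let $A$ be its arc set.

Form a graph whose vertices, called *cells*, are the pairs $(z,g)$ with $z$ a grid point and $g\in\mathbb F_2^A$. Each grid arc $a=(z,z')$ gives the arcs $(z,g)\to(z',g+\mathbf 1_a)$. There is at most one directed path between two cells, since the difference of their second coordinates determines the grid arcs used.

Put $M=(n+1)^{N-1}2^{|A|}$. Replace each cell by a link of capacity $1/M$, with incoming arcs attached to its tail and outgoing arcs to its head. Connect $s_i$ to every cell with $z_i=0$, and connect every cell with $z_i=n$ to $t_i$. Add direct links $s_i\to t_j$ for $i\ne j$. All links other than cells have capacity 1.

The arcs of direction $i$ partition the cells into $M$ paths. These carry a unit main flow for session $i$, with load $1/M$ on every cell. The direct links carry the side flows. Hence $(1,\ldots,1)\in\mathcal P_N\subseteq\mathcal C$.

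Now take a $k$-packet configuration, and let $\kappa=\sum_ik_i$. By the cut-set bound and Menger's theorem, its multigraph contains $k_i$ edge-disjoint paths from $s_i$ to $t_i$, for each $i$. Each such path uses $n$ arcs of direction $i$. Let it mark the cell copy that it uses immediately after each of these arcs.

Two paths of the same session never mark the same copy. Two paths of different sessions mark at most one common cell. Indeed, if they marked two, they would follow the same route between them. They would then enter the later cell by the same arc, which has only one direction.

The number of distinct marked copies is therefore at least

$$n\kappa-\binom\kappa2\ge(n-k)\kappa.$$

The cells have total capacity $n+1$. Every $R\in\mathcal S_k$ thus satisfies $\sum_iR_i\le(n+1)/(n-k)$, which tends to 1. ■

## Appendix B: Notation and Lemma 1

Given prices $\lambda_e\ge0$, let $d(u,v)$ be the shortest-path distance, with $d(u,v)=\infty$ if there is no path. Write

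$$d_{ij}=d(s_i,t_j),\qquad \Lambda=\sum_eC_e\lambda_e.$$

*Lemma 1:* Let $R\in\mathcal O$ and $\gamma>0$, and suppose $\gamma R\notin\mathcal P_r$. There are prices $\lambda\ge0$ and weights $w\ge0$ such that, with $W=\sum_iw_iR_i$,

$$\Lambda<\gamma W,\qquad d_{ii}\ge w_i\quad\text{for all }i,\tag{5}$$

and, for every set $S$ of at most $r$ sessions with positive rates,

$$\Lambda+\sum_{i,j\in S:\,i\ne j}d_{ij}\min(R_i,R_j)\ge\sum_{i\in S}w_iR_i.\tag{6}$$

*Proof:* Consider the pairs $(c,z)\in\mathbb R^E\times\mathbb R^N$ for which some pools, each on at most $r$ sessions, have total load at most $c$ and total rates at least $z$. By Section III, these pairs form a polyhedral cone. It does not contain $(C,\gamma R)$.

Separation gives $\lambda,w$ such that $\lambda\cdot c\ge w\cdot z$ on the cone and $\Lambda<\gamma W$. The cone is closed under increasing $c$ and decreasing $z$, so $\lambda,w\ge0$. Applying the inequality to one path gives $d_{ii}\ge w_i$.

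For (6), we may assume that its distances are finite. By (1) and the max-flow min-cut theorem, each session has a flow $f_i\le C$ of value $R_i$. Use these as main flows, and send the side flows along shortest paths. Since $\max_if_i\le C$, the price of this pool is at most the left side of (6). ■

We will repeatedly use the following *packing principle*. Fix $R\in\mathcal O$, and call the left side of (1) the *demand* of the cut. Suppose a family of GNS cuts carries a measure under which the cuts containing any link $e$ have measure at most $\lambda_e$. Integrating (1) shows that the total demand is at most $\Lambda$.

The basic families come from functions $\phi$ with $\phi(v)\le\phi(u)+\lambda_e$ on every link $e=(u,v)$. Such a link leaves $\{\phi<\theta\}$ only if

$$\phi(u)<\theta\le\phi(u)+\lambda_e.\tag{7}$$

For example, taking $\phi=d(s_i,\cdot)$ and $0<\theta<w_i\le d_{ii}$ gives

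$$\Lambda\ge w_iR_i.\tag{8}$$

## Appendix C: Lemma 2

*Lemma 2:* Let $N=2$ and $R\in\mathcal O$, and fix any prices. Suppose that

$$0<a\le d_{11},\qquad 0<b\le d_{22},\qquad 0<\sigma\le\min(a,d_{12}+d_{21}).$$

Let $h\in(0,1)$ and $\zeta\in(0,1]$ satisfy $hb\le(1-h)\zeta\sigma$. Then

$$\Lambda\ge(1-h)aR_1+hbR_2+\frac{h\sigma R_1}{2}\left(1-\frac\zeta2\right).\tag{9}$$

*Proof:* Choose $0\le q\le d_{12}$ and $0\le p\le d_{21}$ with $p+q=\sigma$. Note that $q\le a-p$. Define

$$\alpha(v)=\min\{a,\ d(s_1,v),\ a-p+d(s_2,v)\}.$$

This function increases by at most $\lambda_e$ along each link $e$, and

$$\alpha(s_1)=0,\quad \alpha(t_1)=a,\quad \alpha(s_2)\le a-p,\quad \alpha(t_2)\ge q.$$

For $0<x<a$ and $0<y<b$, put

$$U_x=\{v:\alpha(v)<x\},\qquad B_y=\{v:d(s_2,v)<y\}.$$

Then $\partial U_x$ separates $s_1$ from $t_1$, and $\partial B_y$ separates $s_2$ from $t_2$.

*The cuts.* For two ranges of $x$, we define a cut $F_{x,y}$ consisting of $\partial U_x$ and some *additional links* from $\partial B_y$.

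If $x<q$, the additional links are those with both ends outside $U_x$. Here $U_x$ contains $s_1$ and neither sink. Moreover, $F_{x,y}$ contains $\partial(U_x\cup B_y)$, which separates $s_2$ from $t_2$. Thus $F_{x,y}$ is a GNS cut for $(1,2)$.

If $x>a-p$, the additional links are those with both ends inside $U_x$. Here $U_x$ contains both sources and not $t_1$. Moreover, $F_{x,y}$ contains $\partial(U_x\cap B_y)$, which separates $s_2$ from $t_2$. Thus $F_{x,y}$ is a GNS cut for $(2,1)$.

*The measure.* Let

$$J=(q-\zeta q,\ q)\ \cup\ (a-p,\ a-p+\zeta p).$$

This set has length $\zeta\sigma$. Let $\mu$ be the uniform probability measure on $J$, and define

$$\tau(z)=\mu\{x:z<x<q\ \text{ or }\ a-p<x<z\},\qquad \psi(z)=1-h+h\tau(z).$$

Give the cuts $F_{x,y}$ the measure $h\,d\mu(x)\,dy$ on $J\times(0,b)$. Its marginal density in $x$ is $hb/(\zeta\sigma)\le1-h$ on $J$. In addition, give the single-session cuts $\partial U_x$ the nonnegative density

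$$\psi(x)-\frac{hb}{\zeta\sigma}\mathbf 1_J(x),\qquad 0<x<a.$$

Across the two families, $\partial U_x$ occurs with total density $\psi(x)$.

*The load on a link.* Fix $e=(u,v)$. Let $z^*$ maximize $\tau$ on the closed interval with endpoints $\alpha(u)$ and $\alpha(v)$. The link belongs to $\partial U_x$ only when $\alpha(u)<x\le\alpha(v)$. These occurrences have measure at most $\lambda_e\psi(z^*)$.

If $z^*<x<q$, some end of $e$ is inside $U_x$. If $a-p<x<z^*$, some end is outside $U_x$. In either case, $e$ is not an additional link of $F_{x,y}$. By (7), the values of $y$ with $e\in\partial B_y$ have measure at most $\lambda_e$. Hence the occurrences of $e$ as an additional link have measure at most $h\lambda_e(1-\tau(z^*))$.

The two bounds add to $\lambda_e$, so the packing principle applies.

*The demand.* The total demand is $R_1\int_0^a\psi(z)\,dz+hbR_2$. Interchanging the order of integration gives

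$$\int_0^a\tau(z)\,dz=\int_{x<q}x\,d\mu(x)+\int_{x>a-p}(a-x)\,d\mu(x)=\frac{p^2+q^2}{\sigma}\left(1-\frac\zeta2\right).$$

Since $p^2+q^2\ge\sigma^2/2$, inequality (9) follows. ■

## Appendix D: Proof of Theorem 3

Only the first inclusion remains to be proved. Suppose that $R\in\mathcal O$ and $\frac59R\notin\mathcal P_2$. Apply Lemma 1, and scale the prices and weights so that $W=2$. Then $\Lambda<10/9$.

Let $A=w_1R_1$ and $B=w_2R_2$. By (8), both are less than $10/9$, and hence both exceed $8/9$. In particular, all rates and weights are positive. By symmetry, assume $A\ge1\ge B$. Inequality (6) gives

$$d_{12}+d_{21}>\max\left\{\frac{8}{9R_1},\frac{8}{9R_2}\right\}.\tag{10}$$

We also have

$$\frac8{9R_1}\le w_1,\qquad \frac89w_2\le\frac8{9R_2}\le w_2.\tag{11}$$

*Case 1: $w_1\ge\frac89w_2$.* Apply Lemma 2 with

$$a=w_1,\quad b=w_2,\quad \sigma=\max\left\{\frac8{9R_1},\frac89w_2\right\},\quad h=\frac25,\quad \zeta=\frac34.$$

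The condition on $\sigma$ follows from (10), (11), and the case assumption. Also, $(1-h)\zeta\sigma=\frac9{20}\sigma\ge\frac25w_2=hb$. Therefore

$$\Lambda\ge\frac35A+\frac25B+\frac15\cdot\frac89\cdot\frac58\ge\frac{10}9.$$

*Case 2: $w_1<\frac89w_2$.* Apply Lemma 2 with the sessions interchanged, and with

$$a=w_2,\quad b=w_1,\quad \sigma=\frac8{9R_2},\quad h=\frac12,\quad \zeta=1.$$

By (10) and (11), we have $b<\sigma\le\min(a,d_{12}+d_{21})$, so its conditions hold. Therefore

$$\Lambda\ge\frac12B+\frac12A+\frac14\cdot\frac89\cdot\frac12=\frac{10}9.$$

Both cases contradict $\Lambda<10/9$. ■

## Appendix E: Lemmas 3 and 4

The first lemma is the logarithmic flow-cut bound for triangle-cast from [15]. We include a proof to fix the constant.

*Lemma 3:* If $d_{ij}\ge L>0$ for $1\le i\le j\le m$, there is a GNS cut for $(1,\ldots,m)$ of capacity at most $\lceil\log_2(m+1)\rceil\Lambda/L$.

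*Proof:* We prove the following by induction on $k$. For an induced subgraph $G'$ and an interval $I$ of fewer than $2^k$ indices, links of capacity at most $k\Lambda(G')/L$ suffice to meet all $s_i$–$t_j$ paths in $G'$ with $i\le j$ in $I$. Here $\Lambda(G')$ is the sum of $C_e\lambda_e$ over $G'$.

The claim is trivial if $I$ is empty. Otherwise, let $c$ be a middle index of $I$, and put

$$U=\Big\{v\in G':\min_{i\in I,\ i\le c}d(s_i,v)<\theta\Big\}.$$

By (7), for some $\theta\in(0,L)$ the links of $G'$ leaving $U$ have capacity at most $\Lambda(G')/L$. Delete them.

All pairs with $i\le c\le j$ are now separated. A remaining path with $i\le j<c$ starts in $U$ and stays there. A remaining path with $c<i\le j$ ends outside $U$, so it never visits $U$. Apply the induction hypothesis to $G'[U]$ and $G'-U$, with the two remaining intervals. These subgraphs have disjoint link sets, and each interval has fewer than $2^{k-1}$ indices. ■

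The second lemma handles sessions whose rates have very different scales.

*Lemma 4:* Let $R\in\mathcal O$. Suppose that $L_1>0$, that $L_{j+1}>2L_j$, and that $d_{ij}\ge L_j$ for $1\le i\le j\le m$. Then $\Lambda\ge\frac12\sum_{j=1}^mL_jR_j$.

*Proof:* Let $\phi_j(v)=\min_{i\le j}d(s_i,v)$. For $\theta\in(L_j/2,L_j)$, the cut $\partial\{\phi_j<\theta\}$ separates $s_j$ from $t_j$. Give these cuts Lebesgue measure in $\theta$. The intervals are disjoint, and the total demand is $\frac12\sum_jL_jR_j$.

Suppose $e=(u,v)$ belongs to one of these cuts, and let $j_0$ be the least index for which it does. Then $\phi_{j_0}(u)<L_{j_0}$. Every pair $(j,\theta)$ whose cut contains $e$ satisfies

$$\phi_{j_0}(u)<\theta\le\phi_j(u)+\lambda_e\le\phi_{j_0}(u)+\lambda_e.$$

For $j>j_0$, the first inequality holds because $\theta>L_{j_0}$. Thus the cuts containing $e$ have measure at most $\lambda_e$, and the packing principle applies. ■

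## Appendix F: Proofs of Theorem 4 and Corollary 2

We use the standard Ramsey bound: if the pairs of a set of at least $5^{5m}$ elements are colored with five colors, some $m$ elements have all their pairs of one color. The usual greedy proof finds such a set in polynomial time.

*Proof of Theorem 4:* Suppose that $R\in\mathcal O$ and $\frac r{4N}R\notin\mathcal P_r$. Apply Lemma 1 and put $\beta=W/(2N)>0$. Then

$$\Lambda<r\beta/2.\tag{12}$$

Call session $i$ *heavy* if $w_iR_i\ge\beta$. Heavy sessions contribute at least $N\beta$ to $W$. Each contributes less than $r\beta/2$, by (8) and (12). Their number therefore exceeds $2N/r$. This is at least $5^{5m}$, because $N\ge5^{6m}$ and $r\le m\le5^m$.

For each heavy session, define

$$L_i=\frac{\beta}{2rR_i}.$$

Then $L_i\le w_i\le d_{ii}$. Order the heavy sessions by nondecreasing $L_i$.

Call a pair $i<j$ *near* if both $d_{ij}<L_j$ and $d_{ji}<L_j$. Classify every other pair by two tests: whether $d_{ij}\ge L_j$, and whether $L_j\le2L_i$. This gives five colors. Take a monochromatic set of $m$ sessions, and renumber it $1,\ldots,m$ in the same order.

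Suppose first that all its pairs are near. For any $r$ of these sessions, each term $d_{ij}\min(R_i,R_j)$ in (6) is less than $\beta/(2r)$. Hence

$$\Lambda\ge r\beta-r(r-1)\frac{\beta}{2r}\ge\frac{r\beta}2,$$

contradicting (12).

Otherwise, either $d_{ij}\ge L_j$ for all $i\le j$, or $d_{ji}\ge L_j$ for all $i\le j$. Reversing every link and exchanging each source with its sink preserves $\mathcal O$ and $\Lambda$, and transposes $(d_{ij})$. We may therefore assume the first alternative.

If $L_j>2L_i$ for all $i<j$, Lemma 4 gives $\Lambda\ge m\beta/(4r)$.

If $L_j\le2L_i$ for all $i<j$, every selected rate is at least $\beta/(4rL_1)$. Lemma 3 with $L=L_1$, together with (1), gives

$$\frac{m\beta}{4rL_1}\le\frac{\nu\Lambda}{L_1}.$$

In both cases, $\Lambda\ge m\beta/(4r\nu)\ge r\beta/2$, where the last inequality follows from (4). This again contradicts (12). ■

*Proof of Corollary 2:* Take a rational $R>0$ such that each $R_i$ is at most the maximum $s_i$–$t_i$ flow. Consider the following system in $(\lambda,w)\ge0$:

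$$W=1,\qquad \Lambda\le\frac r{8N},\qquad d_{ii}\ge w_i\ \text{ for all }i,\qquad\text{and all inequalities (6)}.$$

Each condition involving distances is a family of linear inequalities, one for each choice of paths. Every such inequality has polynomial encoding length.

Given a candidate point, first check all conditions except (6), using shortest paths. If they hold, then (12) holds, and (8) follows from the assumption on $R$. Find the monochromatic set as in the preceding proof. If its pairs are near, it supplies a violated inequality (6). Otherwise, that proof shows that $R\notin\mathcal O$.

Run the ellipsoid method [16] with this separation routine, stopping if it finds that $R\notin\mathcal O$. The routine never accepts a point. In polynomial time, we thus learn either that $R\notin\mathcal O$ or that the system is infeasible. In the latter case, $\frac r{8N}R\in\mathcal P_r$. Indeed, the proof of Lemma 1 needs only the individual max-flow conditions, and would otherwise give a feasible point after scaling.

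Let $\rho_0$ be the minimum over $i$ of the maximum $s_i$–$t_i$ flow divided by $D_i$. We may assume $\rho_0>0$. Then $\rho_0/N\le\rho^*\le\rho_0$. Test $R=2^{-j}\rho_0D$ for $j=0,\ldots,\lceil\log_2N\rceil$, and take the first $j$ for which the test reports infeasibility. Such a $j$ exists because the last vector is routable.

If $j>0$, the preceding vector is outside $\mathcal O$. So in all cases $2^{-j}\rho_0\ge\rho^*/2$. Output $\rho=2^{-j}\rho_0r/(8N)$. ■

## Appendix G: Proof of Theorem 5

*Part 1.* We use an acyclic variant of the grid of Saks, Samorodnitsky, and Zosin [17]. Network codes for their construction were given by Blasiak [18].

Take cells $(i,j)$ for $0\le i,j\le n$, each represented by a link. Connect $(i,j)$ to $(i+1,j)$, $(i,j+1)$, and $(i+1,j+1)$ whenever these exist. Add *entry links* $s_1\to(i,0)$ and $s_2\to(0,j)$, and exit links $(i,n)\to t_1$ and $(n,j)\to t_2$. Every link has capacity 1.

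Let the messages be $X_0,\ldots,X_{n-1}$ and $Y_0,\ldots,Y_{n-1}$, and set $X_n=Y_n=0$. Cell $(i,j)$ carries $X_i+Y_j$. To arrange this, $s_1$ sends $X_0$ to $(0,0)$ and $X_i-X_{i-1}$ to $(i,0)$ for $i\ge1$, and $s_2$ acts symmetrically. Cells with $i=0$ or $j=0$ add their inputs. Every other cell adds its horizontal and vertical inputs and subtracts its diagonal input. The sinks receive their messages uncoded, so $(n,n)\in\mathcal C$.

Let $\xi=2/\sqrt5$. Give each cell the price $\xi/n$. Give entry link number $i$ of either source the price

$$\max\{1-\xi,\ \xi(i/n-1/2)\}.$$

All other prices are zero. A main path pays at least $1-\xi$ on entry and at least $\xi$ on cells. A side path using entry link $i$ visits at least $n-i$ cells, so its total price is at least $\xi/2$.

The two sources have different entry links. A pool with rates $y_1,y_2$ therefore has price at least

$$(1-\xi)(y_1+y_2)+\xi\max(y_1,y_2)+\xi\min(y_1,y_2)=y_1+y_2.$$

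This includes routing, by setting one rate to zero. Hence $R_1+R_2\le\Lambda$ on $\mathcal P_2$. Finally,

$$\begin{aligned}\Lambda&=n\left(\xi+2\int_0^1\max\{1-\xi,\ \xi(x-\tfrac12)\}\,dx\right)+O(1)\\&=n\left(\frac{5\xi}4+\frac1\xi-1\right)+O(1)=(\sqrt5-1)n+O(1).\end{aligned}$$

*Part 2.* Put $K=2\log_2N+1$. Erdős and Moser [19] showed that some tournament on $N$ vertices has no transitive subtournament on more than $K$ vertices. Fix such a tournament on the sessions.

Create a link $e_0$ of capacity 1, fed by all sources and feeding all sinks. For every subset $A$ of sessions, create a link $e_A$ of capacity $4K/2^N$, fed by the sources in $A$ and feeding the sinks outside $A$. For every tournament arc $i\to j$, add a direct link $s_i\to t_j$. The direct links and all connecting links have capacity $N$.

We check (1) for unit rates. A cut containing a link of capacity $N$ is large enough. Any other GNS cut contains $e_0$, which settles sequences of length one. For a sequence $(i_1,\ldots,i_m)$ with $m\ge2$, such a cut exists only if there is no tournament arc $i_a\to i_b$ with $a<b$. These sessions then form a transitive subtournament, so $m\le K$. The cut also contains every $e_A$ with $i_1\in A$ and $i_2\notin A$. Those links have total capacity $K$. Thus $(1,\ldots,1)\in\mathcal O$.

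Price $e_0$ at 1, each $e_A$ at $1/K$, and all other links at zero. Then $\Lambda=5$. Every main flow uses $e_0$. For each pair of sessions, one of the two side flows has no direct link, and pays at least $1/K$ per unit.

Let $k=\lceil\sqrt K\rceil$. A pool with sorted rates $y_1\ge y_2\ge\cdots$ has price at least

$$y_1+\frac1K\sum_j(j-1)y_j\ge\frac1k\sum_jy_j.$$

Here the first $k$ rates sum to at most $ky_1$, and $(j-1)/K\ge1/k$ for $j>k$. Summing over pools gives $\sum_iR_i\le5k$. ■
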